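\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Two-Lap Bounds for the Tour on the Centers\\ of Disjoint Uniform Disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to visit $n$ disjoint disks of radius $R$ in the plane is to take a shortest tour of their centers. Up to an additive $O(R)$, this tour is known to be at most $3.53$ times as long as the shortest tour of the disks, and it can be twice as long. The known analyses follow the optimal tour of the disks once and pay for a detour to every center. We ask what happens to the detour if we follow the tour twice, and in particular whether it disappears, which would make $2$ the true factor.

We show that most of it disappears, but not all. The tour on the centers is at most $2.35$ times the optimum plus $12R$, and there are arbitrarily large instances on which the ratio exceeds $2.028$. When one line meets all the disks, we determine the asymptotic factor exactly: it is $\frac12+\frac1{\sqrt3}$. For overlapping uniform disks, our bound lowers the asymptotic guarantee of the algorithm of Dumitrescu and T\'oth from $6.728$ to $5.31$.
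\end{abstract}

\section{Introduction}

In the Traveling Salesman Problem with Neighborhoods (TSPN), introduced by Arkin and Hassin~\cite{AH}, we are given a collection of regions and look for a shortest closed curve that meets all of them. We consider $n$ disjoint disks of radius $R$ in the plane. Let $TSPN^*$ be an optimal tour of the disks and $TSP^*$ an optimal tour of their centers. Dumitrescu and Mitchell~\cite{DM} gave an approximation scheme for this case, but $TSP^*$ remains the natural practical solution, since it only needs a routine for TSP on points. Its quality is measured by the infimum $\rho$ of the factors $C$ for which $|TSP^*|\le C\,|TSPN^*|+O(R)$ holds on all instances. Two almost touching disks show that the additive term is needed.

Dumitrescu and Mitchell proved that $2\le\rho\le 1+8/\pi<3.547$. Their upper bound combines a detour bound with a packing bound:
\begin{equation}\label{old}
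|TSP^*|\le |TSPN^*|+2Rn,\qquad |TSPN^*|\ge \tfrac{\pi}{4}Rn-\pi R .
\end{equation}
H\"ame, Hyyti\"a and Hakula~\cite{HHH} found instances whose detour approaches $\sqrt3Rn$ and conjectured that these are the worst ones for small $R$. Bercea~\cite{B} showed that for $n\ge4$ one of three things happens: $TSPN^*$ lies on a line, the detour is at most $1.999Rn$, or $|TSP^*|\le2|TSPN^*|$. The same analysis gives $\rho\le3.53$, the best bound we know of. For overlapping uniform disks it improves the factor $6.75$ of Dumitrescu and T\'oth~\cite{DT} to $6.728$.

These arguments visit the centers in essentially the order of $TSPN^*$. The factor $2$ in the third alternative suggests a different order. With twice the length at our disposal we can run two laps, collecting the centers to the left of the tour on the first and those to its right on the second. \emph{How much of the detour is left after two laps? Does the third alternative always hold, up to an additive $O(R)$?}

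\paragraph*{Contributions.}
We first show that the second lap removes most of the detour.

\begin{theorem}\label{thm:upper}
For any $n$ disjoint disks of radius $R$ in the plane,
\[|TSP^*|\le 2.35\,|TSPN^*|+12R.\]
If $TSPN^*$ has a corner in every disk, then $2.35$ can be replaced by $2$.
\end{theorem}

The answer to the second question is nevertheless negative.

\begin{theorem}\label{thm:lower}
For every $n$ divisible by $12$, there are $n$ disjoint disks of radius $R$ with
\[|TSPN^*|\le\left(\tfrac43-2\sin10^\circ\right)Rn+O(R).\]
Since $|TSP^*|\ge2Rn$, it follows that $\rho>2.028$.
\end{theorem}

The range for $\rho$ thus shrinks from $[2,3.53]$ to $[2.028,2.35]$. We do not determine its exact value. No sharpening of the two constants in (\ref{old}) could give Theorem~\ref{thm:upper}: by the examples of~\cite{HHH} and Theorem~\ref{thm:lower}, the resulting factor would exceed $1+\sqrt3/0.987>2.75$. In the straight line case, which is Bercea's first alternative, two laps give the exact factor.

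\begin{theorem}\label{thm:line}
If some line meets all of $n$ disjoint disks of radius $R$, then
\[|TSP^*|\le\left(\tfrac12+\tfrac1{\sqrt3}\right)|TSPN^*|+9R.\]
No smaller factor works with an additive $O(R)$, even when $TSPN^*$ lies on a line.
\end{theorem}

Theorem~\ref{thm:upper} also raises the constant $\pi/4$ in the packing bound to $0.85$, and it gives the asymptotic factor $5.31$ for the algorithm of~\cite{DT} on overlapping uniform disks.

Our starting point is the classical fact that the two parallel curves of a gently bending curve have, together, twice its length: whatever the outer one gains in a turn, the inner one loses. Two things stand in the way of using it. An optimal tour can turn sharply and spiral, so the inner saving is not automatic. It can also cut through a disk, leaving the center far from both parallel curves. Section~\ref{sec:structure} shows that the inner lap can still be credited with the full angle of every turn, at a price that can be read off one edge at a time. Section~\ref{sec:bounds} bounds this price, and Section~\ref{sec:chain} proves Theorem~\ref{thm:lower}.

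\paragraph*{Preliminaries.}
In all proofs we scale so that $R=1$. Disks are closed, so the centers of disjoint disks are more than $2$ apart. An optimal tour is a polygon through one point of each disk, and it is a shortest tour of these points. A shortest tour of points that are not all collinear is a simple polygon~\cite{QS}. Theorem~\ref{thm:line} covers the collinear case, so in Sections~\ref{sec:structure} and~\ref{sec:disjoint} we take $TSPN^*$ to be a simple polygon, oriented clockwise. Its \emph{corners} are the points at which it changes direction, and its \emph{edges} join consecutive corners.

Let $P$ be a corner, with turning angle $2\varphi\in(0,\pi)$. It lies in exactly one disk. This \emph{corner disk} meets the tour only at $P$, since otherwise we could cut the corner. As $P$ minimizes over the disk the sum of the distances to the two neighboring visiting points, the center lies on the external bisector at distance $1$ from $P$. We call the disk \emph{left} if the tour turns right at $P$, and \emph{right} otherwise.

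Any other disk meets the tour in disjoint \emph{chords} (possibly single points), each in the interior of an edge. We fix a chord nearest to the center as the \emph{main chord}. The disk is left or right according to the side of that edge on which its center lies, with an arbitrary choice if the center is on the edge. Its \emph{entry} and \emph{exit} are the two ends of the main chord. For a corner disk, both are the corner.

The radii to the entry and the exit are called \emph{spokes}. No chord other than the main one meets a spoke, because such a chord would separate the center from the main chord and would be nearer to it. For the same reason, all right centers lie in the closed region bounded by the tour.

\section{Two Laps and a Structural Theorem}\label{sec:structure}

We first describe what the two laps pay on one edge $PP'$. Let $\ell$ be its length and let $2\varphi,2\varphi'$ be the turning angles at its ends. A disk that meets the edge has a \emph{position}, the coordinate of its center along the edge measured from $P$. It also has a \emph{height} $h\in[0,1]$, the distance from its center to the line $PP'$. The two corner disks have positions $-\sin\varphi$ and $\ell+\sin\varphi'$, and heights $\cos\varphi$ and $\cos\varphi'$.

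We will select some of these disks as the \emph{stops} of the edge, always including the two corner disks. Each stop belongs to the side of the edge that contains its center (a center on the edge keeps the side chosen above). For $r\ge1$ let
\[g(r)=\sqrt{r^2-1}+\arcsin(1/r).\]
Then $g(1)=\pi/2$ and $g'(r)=\sqrt{1-1/r^2}$. For $(a,h)=(r\cos\omega,r\sin\omega)$ with $r\ge1$, $h\le1$ and $\omega\in[0,\pi/2]$, let
\[I(a,h)=g(r)-\omega .\]
If a stop has position $a$ and height $h$, this is the length of a taut string that runs from $P$ around the disk, up to the point of the disk that reaches farthest across the line $PP'$.

The \emph{cost} of one side of the edge is the sum of the following terms.
\begin{itemize}
\item Two consecutive stops on this side contribute the distance between their centers. We call this term a \emph{link}.
\item Suppose that this side has a stop and that the disk of $P$ is on the other side. Then $P$ contributes $I(a,h)-\varphi$, where $a$ and $h$ are the position and height of the first stop on this side. We call $I(a,h)$ a \emph{tail}. The symmetric rule applies at $P'$.
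\item A side without stops costs $\ell-\varphi-\varphi'$.
\end{itemize}
Costs can be negative. The cost of the edge is the sum of the costs of its two sides.

\begin{theorem}\label{thm:structure}
If $TSPN^*$ is a simple polygon, then the stops can be selected so that $|TSP^*|$ is at most the total cost of the edges plus $12$.
\end{theorem}

\subsection{Paths That Turn Only Right}

Between two consecutive right disks the tour turns only right. The next lemma limits how such a piece can spiral. Below, ``to the right of an edge'' means in the closed half-plane to the right of its directed line.

\begin{lemma}\label{lem:spiral}
Let $Q_0Q_1\dots Q_m$ be a simple polygonal path that turns right at every inner vertex.
\begin{enumerate}
\item[(a)] If $Q_j$ is an extreme point of the convex hull of the path, then $Q_0$ is to the right of every edge before $Q_j$, and $Q_m$ is to the right of every edge after $Q_j$.
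\item[(b)] If $m\ge2$, some vertex is strictly to the left of the directed line $Q_0Q_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a subpath a \emph{dip} if its ends are on a horizontal line and the rest of it is strictly below that line. Joining the ends gives a simple polygon. It turns right at a lowest extreme vertex, so it is oriented clockwise and its top edge points east. Hence every dip ends to the west of its start.

(a) Let $i<j$, let $Q_iQ_{i+1}$ point east, and suppose that $Q_0$ is strictly above its line. The path arrives at $Q_i$ from below, so $Q_i$ is the end of a dip. This dip starts at a point $Z$ to the east of $Q_i$, and by simplicity to the east of $Q_{i+1}$. In particular $Q_{i+1}$ is not extreme. After $Q_{i+1}$, the path enters the interior of the polygon bounded by the dip and the segment $Q_iZ$. It cannot cross the dip. It cannot return to the line either, since it would do so to the west of $Q_{i+1}$ and therefore on the edge $Q_iQ_{i+1}$. So no later vertex is extreme, a contradiction. The claim about $Q_m$ follows by reversing and reflecting the path.

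(b) Let $Q_0Q_m$ point east and suppose that no vertex is above this line. The path then consists of segments of the line and at least one dip. By simplicity, the first dip ends to the west of $Q_0$. From there the path can only gain ground to the east by running along the line, where $Q_0$ blocks it. So it never reaches $Q_m$.
\end{proof}

\subsection{The Cost of a Run}

Every disk is made a stop on the edge of its main chord, or on the two edges at its corner. We order the right disks by these visits. A \emph{right run} is the part of the tour from the exit of one right disk to the entry of the next.

Along a run, the right cost accumulates as follows. Tails and links are added once they have been traversed. On an edge without right stops we add the distance traveled. At a corner inside the run we subtract the angle turned. We call the amount accumulated so far the \emph{running cost}.

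Consider a path $\Gamma$ that starts at a right center $O$, follows the spoke to the exit, and continues along the run. It turns right (or goes straight) at the exit, and it turns right at every corner. Let $\theta$ be the angle of its direction and let $(r,\alpha)$ be polar coordinates about $O$. Both angles are measured counterclockwise and are followed continuously along $\Gamma$, starting with $\alpha=\theta$ on the spoke. Put $\psi=\alpha-\theta$.

\begin{lemma}\label{lem:half}
Suppose that $O$ is to the right of every edge of $\Gamma$. Make the disk of $O$ a stop on every edge on which $\Gamma$ meets it, and use no other right stops along $\Gamma$. Then $\psi\in[0,\pi]$ throughout. The running cost is at least $0$ at every stop. It is at least $g(r)-\psi$ at every corner inside the run and at every point of an edge that misses the disk.
\end{lemma}

\begin{proof}
The hypothesis says that $\sin\psi\ge0$ on every edge. The angle $\psi$ starts at $0$, is continuous along edges, and increases by less than $\pi$ at each turn. Hence it stays in $[0,\pi]$.

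We prove the other claims in order along $\Gamma$, starting with cost $0$ at the first stop.
\begin{itemize}
\item At the corner that follows a stop we have $\psi=\omega$, so the tail adds exactly $g(r)-\psi$.
\item During a turn, the running cost and $g(r)-\psi$ drop by the same amount.
\item On an edge that misses the disk, $\theta$ is constant, and the gradient of $g(r)-\alpha$ has squared norm $g'(r)^2+1/r^2=1$. So $g(r)-\psi$ grows no faster than the running cost.
\item At the corner that precedes a stop we have $\psi=\pi-\omega$ after the turn. Adding the tail $g(r)-\omega$ brings the running cost to at least $2g(r)-\pi\ge0$.\qedhere
\end{itemize}
\end{proof}

To turn this into a bound on distances, we use
\begin{equation}\label{proj}
g(r)-\alpha\ \ge\ r\cos\alpha\qquad\text{for }-\pi\le\alpha\le\pi-\arcsin(1/r).
\end{equation}
Indeed, $\alpha+r\cos\alpha$ has derivative $1-r\sin\alpha$. On this interval it is largest at $\alpha=\arcsin(1/r)$, where it equals $g(r)$.

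\begin{lemma}\label{lem:run}
Consider a right run between two different disks with centers $O$ and $O'$. We can add right stops at chords lying on the run so that its cost is at least $|OO'|$. The same holds for left runs.
\end{lemma}

\begin{proof}
A run with no corner inside it costs one link, so assume that there is a corner. Let $O=(0,0)$ and $O'=(D,0)$, where $D>2$. Adding the two spokes to the run gives a simple path $\Gamma$ from $O$ to $O'$ that turns only right.

By Lemma~\ref{lem:spiral}(b), the highest points of $\Gamma$ are above the $x$-axis. Choose one of them, $Q$, that is extreme in the convex hull. The turn at $Q$ includes the direction east, and we normalize $\theta$ to be $0$ there. By Lemma~\ref{lem:spiral}(a), $O$ is to the right of the edges before $Q$ and $O'$ is to the right of those after $Q$. For an edge with direction $\theta$, the signed distance of $O$ to its right exceeds that of $O'$ by $-D\sin\theta$. Therefore $O$ is to the right of all edges with $\theta\ge-\pi$, and $O'$ is to the right of all edges with $\theta\le\pi$. On these two portions Lemma~\ref{lem:half} applies to $\Gamma$ and to its reversed mirror image, respectively. We write $(r',\alpha')$ for the mirrored polar coordinates about $O'$, so that $r'\cos\alpha'=D-x$.

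The edges with $|\theta|<\pi/2$ form a subpath containing at least one edge at $Q$. This subpath starts either at $O$ or at a vertex where $\theta$ passes through $\pi/2$. In the second case $\psi\in[0,\pi]$ gives $\alpha\in[\pi/2,3\pi/2]$. So it starts at $x\le0$, and symmetrically it ends at $x\ge D$. It therefore contains a point $Y$ with $x=D/2$. This point is outside both disks, so it lies on an edge $f$ of the run. On $f$, both $\alpha$ and $\alpha'$ lie in $(-\pi/2,3\pi/2)$.

Make the disk of $O$ a stop wherever the run meets it, up to and including $f$. Do the same for the disk of $O'$ from $f$ onward. We add the running costs from the two ends.

\textbf{Case 1: $f$ meets both disks.} The link on $f$ costs $D$, and both running costs up to this link are nonnegative.

\textbf{Case 2: $f$ meets neither disk.} At $Y$ the two running costs are at least $g(r)-\alpha+\theta$ and $g(r')-\alpha'-\theta$. Since $\alpha,\alpha'<\pi/2$, inequality (\ref{proj}) shows that their sum is at least $x+(D-x)=D$.

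\textbf{Case 3: $f$ meets one disk,} say that of $O$. We repeat the argument of Case 2 at the corner $(x,y)$ where $f$ ends. Here $x>0$, so (\ref{proj}) applies to $\alpha$. It applies to $\alpha'$ if $x\le D$. If $x>D$, then $f$ passes above the disk of $O'$. Since $f$ meets the disk of $O$, it is ascending, and so $y>1$. Then $\sin\alpha'>1/r'$, and (\ref{proj}) applies again.

The statement for left runs follows by reflection.
\end{proof}

\subsection{Joining the Laps}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $P$ be an extreme point of the convex hull of the tour. The tour turns right at $P$, so the disk of $P$ is left. The hull has at least three extreme points, so there are at least three left disks. By Lemma~\ref{lem:run}, the closed polygon through the left centers is no longer than the total left cost.

If there is no right disk, the turning angles add up to $2\pi$. The total right cost is then $|TSPN^*|-2\pi\ge-2\pi$, and we are done.

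Otherwise, the second lap starts at $P$, visits the right centers in order, and returns to $P$. Lemma~\ref{lem:run} covers all of its steps except the first and the last. Let $O$ be the last right center and let $\Gamma$ run from $O$ through its exit to $P$. Since $O$ lies in the region bounded by the tour, $P$ is an extreme point of the hull of $\Gamma$. By Lemmas~\ref{lem:spiral}(a) and~\ref{lem:half}, this part costs at least
\[g(r)-\psi-\varphi\ \ge\ |OP|-3\pi/2,\]
where $g(r)\ge r$ is (\ref{proj}) with $\alpha=0$. The first step is symmetric.

So the second lap exceeds the total right cost by at most $3\pi$. We attach it to the first lap by going from the center of the disk of $P$ to $P$ and back. This gives a closed walk through all centers, and $3\pi+2<12$.
\end{proof}

\section{Improved Bounds on the Tour of the Centers}\label{sec:bounds}

We now compare links and tails with their projections on the edge. Throughout, let
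\[c=2-\sqrt3<0.268,\qquad \gamma=0.35,\qquad s(\varphi)=\varphi-\sin\varphi .\]
The \emph{depth} of a stop is $e=1-h$. The \emph{span} $X$ of a link is the difference of the positions of its ends, and its \emph{excess} is its length minus $X$. A link has length at least $2$ and its ends differ in height by at most $1$, so $X\ge\sqrt3$. If the ends have depths $e$ and $e'$, then
\begin{equation}\label{link}
\text{excess}=\frac{(e-e')^2}{\text{length}+X}\le\min\Big\{c,\frac1{2X}\Big\}(e-e')^2 .
\end{equation}

The excess of a tail is $J(a,h)=I(a,h)-a$. Let $H(t)=h\cos t+a\sin t$. This function first reaches $1$ at $\beta=\arcsin(1/r)-\omega\in[0,\pi/2]$, and $H'\ge H'(\beta)=\sqrt{r^2-1}$ on $[0,\beta]$. Integrating gives
\begin{equation}\label{J}
J(a,h)=\int_0^\beta(1-H(t))\,dt=\beta-h\sin\beta-a(1-\cos\beta).
\end{equation}
In particular, $J$ is nonincreasing in $a$. Taking the smallest possible value $a=\sqrt{1-h^2}$ gives the first bound below, and the lower bound on $H'$ gives the second:
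\begin{equation}\label{tail}
J(a,h)\le s(\arccos h),\qquad J(a,h)\le\frac{e^2}{2\sqrt{a^2-1}}\quad\text{if }a>1 .
\end{equation}

\subsection{Disjoint Uniform Disks}\label{sec:disjoint}

The expensive tails belong to disks that are cut almost through the center, close to a corner. Disjointness forces such a corner to be sharp, and a sharp corner saves a large $s(\varphi)$. The next lemma quantifies this.

\begin{lemma}\label{lem:num}
Let $\varphi\in(0,\pi/2)$, $h\in[0,0.27]$ and $a\ge0$ satisfy $(a+\sin\varphi)^2+(h+\cos\varphi)^2\ge4$. Then
\[J(a,h)+\tfrac13\left(\cos\varphi-\tfrac23\right)^2\le s(\varphi)+\gamma a .\]
\end{lemma}

\begin{proof}
Since $J(a,h)-\gamma a$ decreases in $a$, we may assume equality in the hypothesis. Let $v=\cos\varphi$, and let $b=\sqrt{4-v^2}-\sqrt{1-v^2}\in[1,\sqrt3]$ be the value of $a$ for $h=0$.

We first reduce to $h=0$. We have
\[0\le b-a=\frac{h(2v+h)}{\sqrt{4-v^2}+\sqrt{4-(v+h)^2}}\le\frac{2.27h}{1.73+1.54}\le0.7h .\]
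Since $0.27+\sqrt3\sin20^\circ<1$, the angle $\beta$ lies in $[20^\circ,90^\circ]$. On this interval $\sin\beta+0.7\cos\beta\ge0.99>0.7(1+\gamma)$, by concavity. So (\ref{J}) gives
\[J(a,h)-\gamma a\le\beta-b(1+\gamma-\cos\beta)\le g(b)-1.35b=:F(b),\]
where the last step is (\ref{proj}). With $\delta=v-2/3$, it remains to show that $F(b)+\delta^2/3\le s(\varphi)$. The function $F$ is convex, with $F'\le-0.35$, $F(1)<0.2208$ and $F(1.25)<-0.0102$.

\textbf{Case 1: $b\le1.25$.} By convexity, $F(b)\le0.2208-0.924(b-1)$. View $b$ and $s=\arccos v-\sqrt{1-v^2}$ as functions of $v$. At $v=2/3$, to five decimals,
\[b=1.14026,\qquad b'=0.54087,\qquad s=0.09571,\qquad s'=-0.44721 .\]
For all $v\in(0,1)$,
\[b''=(1-v^2)^{-3/2}-\tfrac12(1-v^2/4)^{-3/2}\ge\tfrac12,\qquad s''=\frac1{(1+v)\sqrt{1-v^2}}\ge\tfrac34 .\]
Taylor's theorem now gives
\[F(b)+\delta^2/3-s\le-0.0045+0.053|\delta|-0.27\delta^2<0 .\]

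\textbf{Case 2: $1.25<b\le1.33$.} Here $F(b)<0$ and $\sin\varphi=(3-b^2)/(2b)\ge0.4628$. Hence $0<\delta\le0.22$, and $s(\varphi)\ge\frac16\sin^3\varphi>0.0165>\delta^2/3$.

\textbf{Case 3: $b>1.33$.} Here $0<\delta\le1/3$ and $F(b)<-0.038<-\delta^2/3$.
\end{proof}

\begin{lemma}\label{lem:edge}
For every choice of stops, an edge of length $\ell$ costs at most $2.35\,\ell$. If its only stops are its corner disks, it costs at most $2\ell$.
\end{lemma}

\begin{proof}
The corner $P$ adds $\sin\varphi$ to the projected length on the side of its disk, and subtracts $\varphi$ on the other side. The cost of the edge is therefore
\[2\ell+(\text{total excess of links and tails})-s(\varphi)-s(\varphi').\]
So we must pay for the total excess out of a budget of $\gamma\ell+s(\varphi)+s(\varphi')$.

We charge the excess of a tail to its stop. For a link we charge $ce^2$ to each end, where $e$ is the depth of that end. This suffices by (\ref{link}), since $(e-e')^2\le e^2+e'^2$.

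The disk of $P$ receives one charge, and we give it the budget $s(\varphi)$. This pays for a tail by (\ref{tail}). It also pays for a link: as a function of $e=1-\cos\varphi$, the quantity $s$ has derivative $e/\sin\varphi\ge e$, so $s\ge e^2/2$. The same holds at $P'$, which proves the second claim.

Every other stop has a chord of length $2w$, where $w=\sqrt{1-h^2}\ge e$. It receives one charge from each direction along the edge, and we give it $\gamma w$ for each. The chords are disjoint, so this uses at most $\gamma\ell$. A link charge is at most $cw\le\gamma w$. A tail with $h\ge0.27$ is paid for by (\ref{tail}), because $\tau/\sin\tau<1.35$ for $0<\tau\le\arccos0.27$.

It remains to consider a tail whose stop $M$ has $h<0.27$. By symmetry, let $M$ be on the right and let the tail go to $P$. The disk $A$ of $P$ is then on the left. The position of $M$ differs from that of every left stop by at least $\sqrt{4-1.27^2}>1.54$.

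Suppose that another left stop lies between $A$ and $M$. Its position is at least $\sqrt3-1$, so $a>2.27$. Then (\ref{tail}) bounds the charge by $ce^2$, as for a link.

Otherwise we call the tail \emph{critical}. No other stop has a chord between $P$ and $M$, so we may raise the budget of this tail from $\gamma w$ to $\gamma a$, and we pool it with the budget of $A$. Since $A$ and $M$ are disjoint, Lemma~\ref{lem:num} applies. It shows that the pool pays for the tail and leaves at least $\frac13(e_A-\frac13)^2$, where $e_A=1-\cos\varphi$. We still have to pay the charge of $A$.

\textbf{Case 1: both charges of $M$ are critical tails.} Then the only stops are $A$, $M$ and the disk $A'$ of $P'$. The link $AA'$ has span greater than $3$. By (\ref{link}), its excess is at most
\[\tfrac16(e_A-e_{A'})^2\le\tfrac13\left(e_A-\tfrac13\right)^2+\tfrac13\left(e_{A'}-\tfrac13\right)^2,\]
so the two remainders pay for it.

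\textbf{Case 2: the other charge of $M$ is not a critical tail.} That charge is at most $cw$, so it leaves $(\gamma-c)w>0.078$ unused.

If $A$ has a link, the link passes $M$ and has span greater than $3$. By (\ref{link}), the charge of $A$ can then be lowered to $e_A^2/6$. If $A$ has a tail, the tail goes to $P'$ and has projected length at least $1.54+w>2.5$. By (\ref{tail}), the charge is then at most $0.22e_A^2$. In both situations it is paid for, because
\[0.22e_A^2\le\tfrac13\left(e_A-\tfrac13\right)^2+0.078\]
for every real $e_A$, as the discriminant shows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $TSPN^*$ lies on a line, apply Theorem~\ref{thm:line}. Otherwise, sum Lemma~\ref{lem:edge} over the edges and apply Theorem~\ref{thm:structure}. If every disk is a corner disk, there are no chords, and the second claim of Lemma~\ref{lem:edge} applies to every edge.
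\end{proof}

Since $|TSP^*|\ge2Rn$ for $n\ge2$, we also get a packing bound that uses no area argument.

\begin{cor}
Every tour of $n$ disjoint disks of radius $R$ has length at least $0.85Rn-6R$.
\end{cor}

\subsection{Overlapping Uniform Disks}

For disks of radius $R$ that may overlap, Dumitrescu and T\'oth~\cite{DT} greedily select a maximal disjoint subfamily $\mathcal I$, say of $k$ disks, and compute a tour $T_{\mathcal I}$ of its centers. They then extend it to a tour $T$ of all the disks with
\[|T|\le|T_{\mathcal I}|+2\left(\tfrac\pi6+\sqrt3-1\right)Rk+(4-\sqrt3)R\]
(see also~\cite{B}). Only the analysis of this algorithm changes.

\begin{cor}
If $T_{\mathcal I}$ is within a factor $1.001$ of optimal, as can be ensured in polynomial time~\cite{A,M}, then $|T|\le5.31\,|TSPN^*|+O(R)$.
\end{cor}

\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, let $TSP^*_{\mathcal I}$ be an optimal tour of the centers in $\mathcal I$. Then $2Rk\le|TSP^*_{\mathcal I}|$, so $|T|\le(1.001+1.256)|TSP^*_{\mathcal I}|+O(R)$. The tour $TSPN^*$ visits all of $\mathcal I$, so Theorem~\ref{thm:upper} gives $|TSP^*_{\mathcal I}|\le2.35|TSPN^*|+12R$. Finally, $2.257\cdot2.35<5.31$.
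\end{proof}

\subsection{The Straight Line Case}

When a line meets all the disks there are no tails, and the links can be charged without loss.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
\textbf{Upper bound.} Take the line as the $x$-axis, and let the positions of the centers range from $0$ to $W$. Then $|TSPN^*|\ge2(W-2)$. Link the centers with $y\ge0$ in order of position, and do the same for those with $y<0$. Extend both paths horizontally to $x=0$ and $x=W$, using the axis if a side is empty, and join their ends vertically. This closed walk has length at most $2W+4$ plus the total excess. With $\lambda=c/\sqrt3=2/\sqrt3-1$, it suffices to show that the total excess is at most $\lambda W$.

Sort all centers by position, so that they cut $[0,W]$ into gaps. Charge each link to the gap that it covers next to its deeper end, breaking ties arbitrarily. Consider a gap of length $p$ between centers of depths $e$ and $e'$. If they are on the same side, the gap receives only their own link, whose excess is at most $c\le\lambda p$.

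If they are on opposite sides, the gap receives at most one link from each. Put $u=e+e'$. Disjointness gives $p\ge\sqrt{4u-u^2}$. This is an increasing concave function on $[0,2]$, with values $0,\sqrt3,2$ at $u=0,1,2$.

If $u\le1$, then $p\ge\sqrt3u$, and the charge is at most $c(e^2+e'^2)\le cu\le\lambda p$.

If $u>1$, then $p\ge\sqrt3+c(u-1)$. A link charged by the first center rises by at most $e$. It crosses the gap and continues for at least $\sqrt{4e'-e'^2}\ge\sqrt3e'$ beyond the second center, so its span is at least $\sqrt3(1+e')$. For rise $\Delta$ and span $X$, the excess $\sqrt{X^2+\Delta^2}-X$ is convex in each variable, increasing in $\Delta$ and decreasing in $X$. For $\Delta=1$ it equals $c$ at $X=\sqrt3$, and it is less than $c-\frac18$ at $X=2\sqrt3$. So this link has excess at most $e(c-e'/8)$. We add the symmetric bound and use $ee'\ge u-1$. The charge is at most
\[cu-\tfrac14ee'\le c+\left(c-\tfrac14\right)(u-1)\le c+\lambda c(u-1)\le\lambda p .\]

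\textbf{Lower bound.} Use the columns $x=j\sqrt3$ for $j=0,\dots,2k$. Put one center at $y=0$ in every even column, and two centers at $y=\pm1$ in every odd column. The doubled segment between the first and the last disk meets all the disks. It is therefore optimal, and its length is $4\sqrt3k-4$.

We bound $|TSP^*|$ using control zones and moats~\cite{JP}. Give weight $c$ to the centers on the axis and weight $1$ to the others. Two centers that are $m$ columns apart are at a distance of at least $m(\sqrt3-1)$ plus their two weights. This holds with equality for $m=0,1$, and for $m\ge2$ the distance is at least $m\sqrt3$. A tour has two edges at each center and crosses each of the $2k$ strips between columns at least twice. Hence
\[|TSP^*|\ge2(2k+ck)+4k(\sqrt3-1)=(4+2\sqrt3)k .\]
The ratio of this bound to $4\sqrt3k-4$ tends to $\frac12+\frac1{\sqrt3}$.

Some of these disks touch. To separate them, multiply all positions by $1+\epsilon$ and then shift the upper centers to the right by $\epsilon$. The optimal tour stays on the axis, and both optima change continuously with $\epsilon$.
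\end{proof}

\section{The Triangle Chain}\label{sec:chain}

Two rows of touching disks on either side of a line give one disk per unit of length, which leads to the factor $2$. To beat this, we place triangles of touching disks alternately up and down. This is the pattern of Moln\'ar's packings of a strip (see F\"uredi~\cite{F}). We let the tour zigzag slightly and choose the width of the strip to suit it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=1+2\cos20^\circ$, $z=\frac{\sqrt3}2+\sin20^\circ$ and $\eta=\sin10^\circ$. The $j$-th triangle has two base centers and an apex,
\[\big(jq\pm1,\ (-1)^jz\big)\qquad\text{and}\qquad\big(jq,\ (-1)^j(z-\sqrt3)\big).\]
It is equilateral with side $2$.

We check that no two disks overlap. The apex of a triangle and the nearer base center of an adjacent triangle differ by $(\pm2\cos20^\circ,\pm2\sin20^\circ)$, so they are at distance $2$. Base centers of adjacent triangles differ in $y$ by $2z>2$. All other pairs from different triangles differ in $x$ by more than $2$.

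Now follow, from left to right, the path through the points
\[\big(jq\pm(1-\eta),\ (-1)^j(z-\cos10^\circ)\big),\]
which lie on the boundaries of the base disks. Each horizontal edge has length $2-2\eta$ and passes at distance $\sqrt3-\cos10^\circ<1$ from an apex, so the path meets every disk. By the product formulas for sine and cosine, each of the other edges is the vector
\[\big(q-2+2\eta,\ \pm2(z-\cos10^\circ)\big)=(2-4\eta)\,(\cos20^\circ,\pm\sin20^\circ).\]
The path therefore uses length $4-6\eta$ for every three disks.

A chain of $k$ triangles, together with its disks, fits in a rectangle of length $kq+2$ and width $5$. Center one such rectangle on each side of a square of side $kq+10$, so that the four rectangles are disjoint. Join the four paths by segments of bounded length. We obtain $n=12k$ disks and a tour of length $(\frac43-2\eta)n+O(1)$. An arbitrarily small dilation of the set of centers makes the disks disjoint and preserves this bound. Finally, $2/(\frac43-2\eta)=2.0283\ldots$
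\end{proof}

\begin{thebibliography}{10}\small
\bibitem{AH} E.~M. Arkin and R.~Hassin. Approximation algorithms for the geometric covering salesman problem. \emph{Discrete Applied Mathematics}, 55(3):197--218, 1994.
\bibitem{A} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM}, 45(5):753--782, 1998.
\bibitem{B} I.~O. Bercea. Improved bounds for the traveling salesman problem with neighborhoods on uniform disks. arXiv:1809.07159, 2018.
\bibitem{DM} A.~Dumitrescu and J.~S.~B. Mitchell. Approximation algorithms for TSP with neighborhoods in the plane. \emph{Journal of Algorithms}, 48(1):135--159, 2003.
\bibitem{DT} A.~Dumitrescu and C.~D. T\'oth. The traveling salesman problem for lines, balls and planes. \emph{ACM Transactions on Algorithms}, 12(3), article 43, 2016.
\bibitem{F} Z.~F\"uredi. The densest packing of equal circles into a parallel strip. \emph{Discrete \& Computational Geometry}, 6:95--106, 1991.
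\bibitem{HHH} L.~H\"ame, E.~Hyyti\"a, and H.~Hakula. The traveling salesman problem with differential neighborhoods. In \emph{European Workshop on Computational Geometry}, 2011.
\bibitem{JP} M.~J\"unger and W.~Pulleyblank. New primal and dual matching heuristics. \emph{Algorithmica}, 13, 1995.
\bibitem{M} J.~S.~B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. \emph{SIAM Journal on Computing}, 28(4):1298--1309, 1999.
\bibitem{QS} L.~V. Quintas and F.~Supnick. On some properties of shortest Hamiltonian circuits. \emph{American Mathematical Monthly}, 72:977--980, 1965.
\end{thebibliography}

\end{document}
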